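# Fault-Tolerant Adaptive Output Consensus of Heterogeneous Nonlinear Multi-agent Systems: The Exact Limit of Output Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang showed that uncertain strict-feedback agents can follow a neutrally stable linear leader while observing only their neighbors' outputs. Their result needs every agent's tracking loop to work. In this note, we determine exactly which failures can be tolerated under output communication on a fixed, known digraph. Failed agents may produce arbitrary, possibly unbounded, outputs. The healthy agents must stay bounded and track the leader asymptotically from every initial state. We prove that a continuous time-invariant controller of finite order achieves this if and only if the digraph satisfies the certified propagation condition of reliable broadcast. Necessity holds for controllers of any order, with no monotonicity or stability assumption. Sufficiency is obtained by changing the coupling signal and the gain of the Li–Wang compensator. In particular, there are networks of $2n$ agents on which such controllers tolerate $\lfloor (n-1)/2\rfloor$ failures if compensator states are exchanged, but not one failure if only outputs are observed.

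## I. Introduction

Output consensus of heterogeneous agents is usually achieved in two layers. Distributed dynamic compensators agree on a reference, and each agent tracks the reference of its own compensator. Zhu, Chen and Middleton [2] and Li and Wang [1] showed that the compensators can be driven by the physical outputs alone. The design in [1] allows completely unknown parameters and asks only for a spanning tree. As far as the graph is concerned, output communication therefore appears to cost nothing.

However, it makes every plant a communication channel. When compensator states are exchanged, a broken actuator affects only its owner. Under output communication it also misleads the neighbors, and the estimate in [1, Theorem 1] accordingly contains the tracking errors of all agents. We ask when the errors of an unknown set of failed agents can be removed from that estimate, and whether any other controller can do better.

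Two kinds of graph conditions are known for networks with $f$ faulty agents. The first is connectivity. With arbitrary messages, $2f+1$ disjoint paths suffice for reliable transmission [3], and a corresponding cut condition is necessary for every distributed observer [4].

The second kind is stronger and requires that information can spread by local voting. It characterizes the certified propagation algorithm [5], [6]. Conditions of this kind also govern consensus rules that discard extreme values [7], [8]. For leader following, tight conditions are given in [9], [10]. Their necessity is proved for the particular update rules, and they weaken when messages are relayed.

The closest lower bounds for whole classes of algorithms are [11] and [12]. The former treats memoryless iterations confined to the convex hull of the healthy values. The latter proves that certified propagation is optimal among broadcast algorithms that do not know the topology and never accept a wrong value. Neither covers a dynamic controller that knows the graph, remembers the past, and may make temporary errors. Such a controller could try to relay messages through the transients of its output.

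We show that this does not help. For continuous time-invariant controllers of finite order, required to give boundedness and asymptotic tracking from every initial state, our results are as follows.

- If failed outputs are arbitrary, the certified propagation condition is necessary (Theorem 1). For a class of graphs, the obstruction persists when failed agents merely follow a wrong leader trajectory (Theorem 2).
- The condition is also sufficient for the agents and leaders of [1], with the same controller order as in [1]. Each neighbor's output must be measured separately (Corollary 1, Theorems 3 and 4).
- Output communication is weaker than compensator communication by an unbounded margin, both in the number of failures tolerated and in the number of agents that must observe the leader (Section IV).

Several ingredients come from earlier work. Assembling one run from pieces of others is a classical proof technique [13]. Starting agents in states copied from converged runs is a standard device in self-stabilization, used with passive communication in [14]. Our coupling signal is a version of the fault-tolerant midpoint [15]. The new step is Lemma 3, which shows that asymptotic tolerance of a set of neighbors forces an agent to have a state from which it ignores a prescribed signal of theirs exactly.

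Section II states the problem. Section III proves the lower bound and the matching design. Section IV compares the two kinds of communication on examples.

***Notation.*** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|v\|_W=(v^TWv)^{1/2}$ for $W>0$. For an index set $S$, we write $y_S=(y_j)_{j\in S}$.

## II. Problem Formulation and Preliminaries

As in [1], the followers $i\in\mathcal V=\{1,\dots,N\}$ are
$$
\begin{aligned}
\dot x_{i,l}&=x_{i,l+1}+\psi_{i,l}(x_{i,1},\dots,x_{i,l})^T\theta_i,\qquad l<r_i,\\
\dot x_{i,r_i}&=u_i+\psi_{i,r_i}(x_i)^T\theta_i,\qquad y_i=x_{i,1},
\end{aligned}\tag{1}
$$
with known smooth functions $\psi_{i,l}$ and unknown constants $\theta_i\in\mathbb R^{m_i}$. The leader is node $0$ and obeys
$$
\dot x_0=Ax_0,\qquad y_0=Cx_0\in\mathbb R,\qquad x_0\in\mathbb R^\nu,\ \nu\ge1. \tag{2}
$$

Agent $i$ observes the outputs of a fixed set $\mathcal N_i\subseteq\{0,\dots,N\}\setminus\{i\}$. We admit all control laws
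$$
u_i=h_i(x_i,\xi_i,y_{\mathcal N_i}),\qquad \dot\xi_i=g_i(x_i,\xi_i,y_{\mathcal N_i}), \tag{3}
$$
where $h_i,g_i$ are continuous and $\xi_i$ has any finite dimension. The functions may depend on the whole graph. The laws of [1], in which the neighbors enter only through $\sum_j a_{ij}(y_i-y_j)$, are a special case. With $z_i=(x_i,\xi_i)$, we write the controlled agent as
$$
\dot z_i=\Phi_i(z_i,y_{\mathcal N_i}). \tag{4}
$$

The possible sets of failed agents form a known family $\mathcal F$ of subsets of $\mathcal V$. It contains $\emptyset$ and is closed under taking subsets. The leader never fails. The main example is $\mathcal F^{f}=\{F\subseteq\mathcal V:|F|\le f\}$.

The output of a failed agent $j$ is an arbitrary $C^{r_j}$ function on $[0,\infty)$. Solving (1) successively for $x_{j,2},\dots,x_{j,r_j},u_j$ shows that each such function is produced by a continuous input. Thus an actuator fault alone can generate it.

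A *run* consists of a set $F\in\mathcal F$, outputs $y_F$, a solution of (2), and a maximal solution of the coupled equations (4) of the *healthy* agents $i\in\mathcal V\setminus F$. All initial states, including those of the controllers, are arbitrary.

**Problem 1.** Find a law (3) such that, for all values of the parameters, every run is defined on $[0,\infty)$, and each healthy agent has bounded $z_i$ and satisfies $y_i(t)-y_0(t)\to0$.

**Assumption 1.** The pair $(A,C)$ is detectable, and $A$ is diagonalizable with spectrum on the imaginary axis.

Assumption 1 is in force throughout. It implies that $C\ne0$ and that
$$
e^{A\tau_k}\to I\quad\text{for some sequence }\tau_k\to\infty. \tag{5}
$$
Indeed, $e^{At}$ is bounded on $\mathbb R$. Choose integers $n_k$ with $n_{k+1}-n_k\to\infty$ such that $e^{An_k}$ converges, and put $\tau_k=n_{k+1}-n_k$. By (5), $Ce^{At}v$ does not tend to zero if $Cv\neq0$.

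**Assumption 2 (certified propagation).** For each $F\in\mathcal F$, the healthy agents can be given integer ranks $k_i\ge1$, with $k_0=0$, such that
$$
\mathcal P_i:=\{j\in\mathcal N_i\setminus F:\ k_j<k_i\}\notin\mathcal F\qquad\text{for all } i\in\mathcal V\setminus F. \tag{6}
$$

We denote by $D$ a common upper bound on these ranks. One can always take $D=N$.

**Lemma 1.** *Let $0<T\le\infty$ and $T_k\uparrow T$. Let $z^k$ be uniformly bounded solutions of (4) on $[0,T_k)$, whose continuous inputs converge uniformly on compact subsets of $[0,T)$. Then a subsequence converges in the same sense to a solution of (4) on $[0,T)$ for the limit input.*

**Proof.** On each compact subinterval, the derivatives $\dot z^k$ are uniformly bounded for large $k$, since $\Phi_i$ is continuous. Apply the Arzelà–Ascoli theorem and a diagonal argument, and pass to the limit in the integral form of (4). ∎

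The next lemma is the tuning-function design of [16], as carried out in [1, Sections III-B and III-C].

**Lemma 2** ([1]). *Fix $K\in\mathbb R^\nu$ and constants $c_{i,l}>0$. Consider (1) together with*
$$
\dot\eta_{i,l}=A\eta_{i,l}-KC(\eta_{i,l}-\eta_{i,l+1}),\qquad l=1,\dots,r_i. \tag{7}
$$
*There are smooth functions $\alpha_{i,l}(x_{i,1},\dots,x_{i,l},\eta_{i,1},\dots,\eta_{i,l+1},\hat\theta_i)$, $l\le r_i$, and $\omega_i(x_i,\eta_i,\hat\theta_i)$, independent of $\theta_i$, with the following property. Put $\hat e_{i,1}=y_i-C\eta_{i,1}$ and $\hat e_{i,l}=x_{i,l}-\alpha_{i,l-1}$ for $l\ge2$. Under the law*
$$
u_i=\alpha_{i,r_i},\qquad \dot{\hat\theta}_i=\omega_i, \tag{8}
$$
*and for every continuous signal $\eta_{i,r_i+1}$,*
$$
\frac{d}{dt}\,\frac12\Big(\sum_{l=1}^{r_i}\hat e_{i,l}^2+\|\hat\theta_i-\theta_i\|^2\Big)=-\sum_{l=1}^{r_i}c_{i,l}\hat e_{i,l}^2. \tag{9}
$$

**Remark 1.** For $\mathcal F=\{\emptyset\}$, Assumption 2 is the spanning tree assumption of [1]. For $\mathcal F^f$, it says that each healthy agent observes either the leader or $f+1$ healthy agents of lower rank. The condition itself is not new. See [6] for locally bounded faults and [12] for general families.

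## III. Main Results

### A. A lower bound for output communication

Problem 1 asks only that failed neighbors be ignored in the limit. We first show that each of their signals must then be ignored exactly from some state.

**Lemma 3.** *Suppose that a law (3) solves Problem 1. Let $i\in\mathcal V$, let $B\in\mathcal F$ with $B\subseteq\mathcal N_i$, and let $s:[0,T)\to\mathbb R^B$ be continuous, where $0<T\le\infty$. Then (4), with the inputs*
$$
y_B=s,\qquad y_{\mathcal N_i\setminus B}=0,
$$
*has a solution on $[0,T)$ whose output $y_i$ is identically zero.*

**Proof.** We let the agents in $B$ replay longer and longer initial pieces of $s$.

Choose $0<T_k<T$ with $T_k\uparrow T$. Put $t_1=0$ and $t_{k+1}=t_k+T_k+1$. Define a continuous signal $\tilde s$ on $[0,\infty)$ by
$$
\tilde s(t_k+t)=s(t),\qquad 0\le t\le T_k,
$$
and by linear interpolation on the gaps. Choose a $C^\infty$ signal $\sigma$ with $\sigma(t)-\tilde s(t)\to0$ as $t\to\infty$.

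Consider any run with failed set $B$, failed outputs $\sigma$, and $x_0=0$. Agent $i$ is healthy, so $z_i$ is bounded. The outputs of all healthy agents tend to zero. Hence, uniformly on compact subsets of $[0,T)$,
$$
y_B(t_k+\cdot)\to s,\qquad y_{\mathcal N_i\setminus B}(t_k+\cdot)\to0,\qquad y_i(t_k+\cdot)\to0 .
$$
By time invariance, $z_i(t_k+\cdot)$ solves (4) for the shifted inputs. Lemma 1 gives the required solution. ∎

**Theorem 1.** *Under Assumption 1, if a law (3) solves Problem 1, then Assumption 2 holds. This remains true if the parameters $\theta_i$ are fixed and known.*

**Proof.** Fix the parameters, and suppose that no ranking exists for some $F\in\mathcal F$.

*Step 1: a partition.* Starting from the leader, assign the ranks $1,2,\dots$ one at a time. At each step choose an unranked healthy agent whose already ranked neighbors form a set outside $\mathcal F$. The process must stop before all healthy agents are ranked.

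Let $L$ be the set of ranked followers and $R\ne\emptyset$ the set of remaining healthy agents. Then
$$
B_i:=\mathcal N_i\setminus(R\cup F)\in\mathcal F\qquad\text{for all }i\in R. \tag{10}
$$
Members of $\mathcal F$ do not contain the leader, so $B_i\subseteq L$.

*Step 2: the agents in $L$.* Choose $v$ with $Cv\ne0$ and let $y_0=Ce^{At}v$. Consider the equations (4) for $i\in L$ alone, with every input $y_j$, $j\in R\cup F$, replaced by zero. Let $\bar z_L$ be a maximal solution, $[0,T)$ its interval of existence, and $\bar y_L$ its outputs. If $L$ is empty, put $T=\infty$. Since $R\cup F$ need not belong to $\mathcal F$, we do not yet know that $\bar z_L$ is bounded.

*Step 3: the agents in $R$.* For each $i\in R$, apply Lemma 3 with $B=B_i$ and $s=\bar y_{B_i}$. We obtain a solution $\bar z_i$ on $[0,T)$. Its output is zero, its inputs from $L$ are the signals $\bar y_j$, and its inputs from $R\cup F$ are zero.

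*Step 4: assembling a run.* Let the agents in $F$ fail with zero outputs. Every input assumed in Steps 2 and 3 now equals the output of the corresponding node. Thus $(\bar z_L,\bar z_R)$ solves the coupled equations of the healthy agents on $[0,T)$, and it extends to a run.

This run is bounded. Hence $\bar z_L$ is bounded, and its maximality forces $T=\infty$. But then $y_i\equiv0$ for $i\in R$, while $y_0$ does not tend to zero. This contradicts Problem 1. ∎

**Corollary 1.** *Suppose that the neighbors enter the law of agent $i$ only through $\sum_{k\in\mathcal N_i}a_{ik}(y_i-y_k)$, as in [1]. If $a_{ij}\neq0$ for some $j\in\mathcal N_i$ with $\{j\}\in\mathcal F$, then the law does not solve Problem 1.*

**Proof.** Suppose that it does. Repeat Steps 2–4 with $F=\emptyset$, $R=\{i\}$ and $L=\mathcal V\setminus\{i\}$. In Step 3 use $B=\{j\}$ and
$$
s=a_{ij}^{-1}\sum_{k\in\mathcal N_i}a_{ik}\bar y_k,\qquad \bar y_0=y_0 .
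$$
The inputs in Lemma 3 then give the same weighted sum as the inputs $\bar y_{\mathcal N_i}$, so Step 4 applies. ∎

**Remark 2.** The failed outputs used above are smooth, but may be unbounded. Theorem 1 also holds if only bounded failed outputs are admitted, provided that the bound on the healthy states, for each initial state, is independent of those outputs. To see this, apply the proof of Lemma 3 on $[0,T')$ for $T'<T$, always from the same initial state. Then let $T'\uparrow T$ using Lemma 1.

Without that proviso, we do not determine the exact condition for bounded failed outputs. The next theorem gives an obstruction that needs only very mild failures.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\mathcal V$ is the disjoint union of $L$ and $R\neq\emptyset$, where*
$$
\mathcal N_i\setminus R\in\mathcal F\ \ (i\in R),\qquad \mathcal N_i\cap R\in\mathcal F\ \ (i\in L).
$$
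*Fix any $v$ with $Cv\ne0$ and put $s(t)=Ce^{At}v$. Then no law (3) solves Problem 1, even if $x_0(0)\in\{0,v\}$ and every failed output is either $0$ or $s$.*

**Proof.** Suppose that such a law exists. For $i\in R$, take a run with $y_0=0$ in which the agents in $\mathcal N_i\setminus R$ fail with output $s$. For $i\in L$, take a run with $y_0=s$ in which the agents in $\mathcal N_i\cap R$ fail with output $0$.

Shift each run by the times $\tau_k$ of (5). Since $s(\tau_k+\cdot)\to s$ uniformly, Lemma 1 yields a solution of (4) on $[0,\infty)$ for each $i$. Its inputs are $0$ from $R$ and $s$ from $L\cup\{0\}$. Its output is $0$ if $i\in R$ and $s$ if $i\in L$.

Together these solutions form a run with $y_0=s$ and no failed agent. The agents in $R$ do not track the leader in this run, a contradiction. ∎

### B. A fault-tolerant distributed dynamic compensator

By Corollary 1, the weighted sum of [1] has to be replaced. Let $\mathcal F_i=\{B\in\mathcal F:B\subseteq\mathcal N_i\}$ and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. Define
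$$
\overline y_i=\min_{B\in\mathcal F_i}\ \max_{j\in\mathcal N_i^+\setminus B}y_j,\qquad
\underline y_i=\max_{B\in\mathcal F_i}\ \min_{j\in\mathcal N_i^+\setminus B}y_j,\qquad
w_i=\frac{\overline y_i+\underline y_i}{2}. \tag{11}
$$
The signal $y_i-w_i$ is a globally Lipschitz function of the relative outputs $y_i-y_j$. For $\mathcal F^f$ it is computed by sorting. The compensator consists of (7) and
$$
\dot\eta_{i,r_i+1}=A\eta_{i,r_i+1}-KC(\eta_{i,r_i+1}-\eta_{i,1})-K(y_i-w_i). \tag{12}
$$

To choose $K$, let $P_0>0$ solve
$$
AP_0+P_0A^T+I-P_0C^TCP_0=0, \tag{13}
$$
which is possible by detectability. Put
$$
W=P_0^{-1},\qquad K_0=\frac{P_0C^T}{CP_0C^T},\qquad \lambda=\frac1{4\|P_0\|},\qquad \kappa=1+\frac{\|AK_0\|_W}{\lambda}.
$$
Let $b$ be the maximum of $|CA(K_0p+\zeta)|$ over $|p|\le1$ and $\|\zeta\|_W\le\kappa$. With $r=\max_i r_i$, set
$$
\varepsilon=\frac{3^{-D}}{2(r+1)},\qquad K=\mu K_0,\qquad \mu\ge\frac{2(b+\lambda)}{\varepsilon}. \tag{14}
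$$

**Lemma 4.** *Let $F\in\mathcal F$, and let $i\notin F$ satisfy (6). Put $E=\max_{j\in\mathcal V\setminus F}|y_j-y_0|$ and $E_i=\max_{j\in\mathcal P_i}|y_j-y_0|$. Then $|w_i-y_0|\le(E+E_i)/2$.*

**Proof.** Taking $B=F\cap\mathcal N_i$ in (11) gives
$$
\overline y_i-y_0\le E,\qquad \underline y_i-y_0\ge-E.
$$
Since $\mathcal F$ is closed under subsets and $\mathcal P_i\notin\mathcal F$, every $B\in\mathcal F_i$ omits a member of $\mathcal P_i$. Therefore
$$
\underline y_i-y_0\le E_i,\qquad \overline y_i-y_0\ge-E_i.
$$
Add the two upper bounds, and add the two lower bounds. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $K$ be given by (14). There are constants $M,\gamma$ with the following property. Let $F\in\mathcal F$, let $y_1,\dots,y_N$ be any continuous signals, and let the healthy agents use (7), (11) and (12). Let $\bar\eta$ collect the errors $\bar\eta_{i,l}=\eta_{i,l}-x_0$ of the healthy agents, and put $\hat e=\max_{i\in\mathcal V\setminus F}|y_i-C\eta_{i,1}|$. Then*
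$$
\|\bar\eta(t)\|\le Me^{-\lambda(t-t_0)}\|\bar\eta(t_0)\|+\gamma\sup_{t_0\le\tau\le t}\hat e(\tau),\qquad t\ge t_0. \tag{15}
$$

**Proof.** Fix $F$ and ranks satisfying (6). All agents $i$ below are healthy. Since $CK_0=1$, we can write
$$
\bar\eta_{i,l}=K_0p_{i,l}+\zeta_{i,l},\qquad p_{i,l}=C\bar\eta_{i,l},\qquad C\zeta_{i,l}=0 .
$$
Equations (7) and (12) become
$$
\dot{\bar\eta}_{i,l}=A\bar\eta_{i,l}-\mu K_0(p_{i,l}-q_{i,l}), \tag{16}
$$
where $q_{i,l}=p_{i,l+1}$ for $l\le r_i$, and $q_{i,r_i+1}=w_i-y_0-\hat e_{i,1}$.

For $l=1,\dots,r_i+1$, define the weights $\rho_{i,l}=1-3^{-k_i}-(l-1)\varepsilon$. By (14),
$$
\rho_{i,r_i+1}-\varepsilon\ \ge\ 1-\tfrac32\,3^{-k_i}. \tag{17}
$$
In particular $1/2\le\rho_{i,l}\le1$. Hence
$$
V=\max_{i,l}\ \max\Big\{\frac{|p_{i,l}|}{\rho_{i,l}},\ \frac{\|\zeta_{i,l}\|_W}{\kappa}\Big\}
$$
is a norm of $\bar\eta$. We claim that its upper right derivative satisfies
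$$
D^+V\le-\lambda V\qquad\text{whenever }V>4\hat e/\varepsilon. \tag{18}
$$
At such a time, the terms attaining the maximum are positive and hence differentiable. It suffices to bound the derivative of each of them by $-\lambda V$.

*Case 1: $\|\zeta_{i,l}\|_W=\kappa V$.* We omit the indices. Equation (13) gives $WA+A^TW=C^TC-W^2$. Since $C\zeta=0$,
$$
\zeta^TWA\zeta=-\tfrac12\|W\zeta\|^2\le-2\lambda\|\zeta\|_W^2,\qquad \zeta^TWK_0=0 .
$$
By (16), $\dot\zeta$ equals $A\zeta+AK_0p$ plus a multiple of $K_0$. Using $|p|\le V$, we obtain
$$
\frac{d}{dt}\|\zeta\|_W\le-2\lambda\kappa V+\|AK_0\|_WV\le-\lambda\kappa V .
$$

*Case 2: $|p_{i,l}|=\rho_{i,l}V$.* We first show that
$$
|q_{i,l}|\le(\rho_{i,l}-\varepsilon)V+2\hat e. \tag{19}
$$
For $l\le r_i$ this follows from $\rho_{i,l+1}=\rho_{i,l}-\varepsilon$. For $l=r_i+1$, note that each healthy agent $j$ satisfies
$$
|y_j-y_0|\le|p_{j,1}|+\hat e\le(1-3^{-k_j})V+\hat e .
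$$
The resulting bound also holds for $j=0$. Thus $E\le V+\hat e$ and $E_i\le(1-3^{1-k_i})V+\hat e$. Lemma 4 gives
$$
|q_{i,r_i+1}|\le\big(1-\tfrac32\,3^{-k_i}\big)V+2\hat e,
$$
and (19) follows from (17).

Multiplying (16) by $C$ and using (19) and (14), we get
$$
\frac{d}{dt}|p_{i,l}|\le bV-\mu(\varepsilon V-2\hat e)\le\Big(b-\frac{\mu\varepsilon}{2}\Big)V\le-\lambda V .
$$
Since $\rho_{i,l}\le1$, this proves (18).

Now let $c=(4/\varepsilon)\sup_{[t_0,t]}\hat e$. By (18), $V$ decreases wherever it exceeds $c$ on $[t_0,t]$. So if $V(t)>c$, then $V>c$ on the whole interval. Therefore
$$
V(t)\le\max\{e^{-\lambda(t-t_0)}V(t_0),\ c\}.
$$
Equivalence of norms and finiteness of $\mathcal F$ give (15). ∎

**Remark 3.** Estimate (15) plays the role of [1, Theorem 1], but the failed agents do not appear in it. The sufficient gain (14) is exponential in $D$, and we do not claim that it is optimal.

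### C. Adaptive controller and stability analysis

**Theorem 4.** *Under Assumption 1, Problem 1 is solvable by a law (3) if and only if Assumption 2 holds. In that case it is solved by the locally Lipschitz law (7), (8), (11), (12), (14), of order $\nu(r_i+1)+m_i$. Under this law, the bounds on the healthy states do not depend on the failed outputs.*

**Proof.** Necessity is Theorem 1. For sufficiency, consider a run on its maximal interval.

By (9), for each healthy $i$, the signals $\hat e_{i,l}$ and $\hat\theta_i$ are bounded and $\hat e_{i,1}$ is square integrable. Theorem 3 bounds $\bar\eta$, and $x_0$ is bounded by Assumption 1. Hence all $\eta_{i,l}$ are bounded. The relations
$$
x_{i,1}=\hat e_{i,1}+C\eta_{i,1},\qquad x_{i,l}=\hat e_{i,l}+\alpha_{i,l-1}
$$
then bound $x_{i,1},\dots,x_{i,r_i}$ in turn. None of these bounds involves the failed outputs. In particular, the run is defined on $[0,\infty)$.

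By (1), (7) and (8), $\dot{\hat e}_{i,1}$ is bounded. Barbalat's lemma gives $\hat e_{i,1}\to0$. Letting $t\to\infty$ and then $t_0\to\infty$ in (15) gives $\bar\eta\to0$. Therefore $y_i-y_0=\hat e_{i,1}+C\bar\eta_{i,1}\to0$. ∎

## IV. Illustrative Examples

We now take $\mathcal F=\mathcal F^f$ and compare (3) with *compensator communication*. There, an agent may also send continuous functions of its controller state to the agents that observe it. A failed agent sends arbitrary continuous signals. All other requirements of (3) and Problem 1 are unchanged. Call agent $i$ *informed* if $0\in\mathcal N_i$.

The following proposition adapts the disjoint-path method of [3] to these requirements.

**Proposition 1.** *Let Assumption 1 hold. If each uninformed agent is reached from the leader by $2f+1$ internally disjoint paths, then Problem 1 for $\mathcal F^f$ is solvable with compensator communication.*

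**Proof.** Choose coordinates in which $A^T=-A$, and choose $K$ with $A-KC$ Hurwitz. Put $\varphi(\eta)=\eta/\sqrt{1+\|\eta\|^2}$. Since $\|x_0\|$ is constant, $\frac{d}{dt}\varphi(x_0)=A\varphi(x_0)$. Write $\eta$ for $\eta_{i,r_i+1}$.

An informed agent uses $\dot\eta=A\eta-K(C\eta-y_0)$. It sends $\varphi(\eta)$ along each chosen path on which it is the first follower.

Each later interior agent of a path keeps a state $\chi$ for that path and sends it on. This state obeys
$$
\dot\chi=(A-I)\chi+\operatorname{sat}(\sigma),
$$
where $\sigma$ is the received message and $\operatorname{sat}$ clips each coordinate to $[-1,1]$. It is always bounded. If $\sigma-\varphi(x_0)\to0$, then $\chi-\varphi(x_0)\to0$.

An uninformed agent takes the coordinatewise median $\sigma^*$ of its $2f+1$ messages. At least $f+1$ paths contain no failed agent, so $\sigma^*-\varphi(x_0)\to0$. The agent uses $\dot\eta=A\eta-\varphi(\eta)+\sigma^*$.

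The map $\varphi$ is the gradient of a strictly convex function, and $x_0$ stays in a compact set. Hence for each $\delta>0$ there is $c_\delta>0$ such that, whenever $\|\eta-x_0\|\ge\delta$,
$$
(\eta-x_0)^T\big(\varphi(\eta)-\varphi(x_0)\big)\ge c_\delta\|\eta-x_0\|.
$$
At such times $\frac{d}{dt}\|\eta-x_0\|\le-c_\delta+\|\sigma^*-\varphi(x_0)\|$. Thus $\eta-x_0\to0$ for every healthy agent.

The chain (7) is a cascade of stable linear systems, so all $\eta_{i,l}-x_0\to0$. Apply (8) and argue as in Theorem 4. ∎

**Example 1 (number of failures).** Let $n\ge4$, $L=\{1,\dots,n\}$ and $R=\{n+1,\dots,2n\}$. Within each group all agents observe one another. Agents $k$ and $n+k$ are partners and observe each other. The informed agents are those in $L$.

Each $i\in R$ is reached by the $n$ internally disjoint paths $0\to k\to n+k\to i$, with the last step omitted when $i=n+k$. By Proposition 1, compensator communication tolerates $\lfloor(n-1)/2\rfloor$ failures.

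On the other hand, each agent has exactly one neighbor in the other group. By Theorem 2, no law (3) solves Problem 1 for $f=1$. This is so even if a failed agent can only rest at zero or follow one fixed, arbitrarily small leader trajectory $s$.

Two more edges remove the obstruction for $f=1$. Let agent $n+1$ also observe agent $2$, and let agent $n+3$ also observe agent $4$. A single failure leaves one of the triples $\{1,2,n+1\}$ and $\{3,4,n+3\}$ intact. Assign ranks as follows:

- rank 1 to the healthy agents of $L$;
- rank 2 to the member of $R$ in one intact triple;
- rank 3 to the other healthy agents of $R$ whose partners are healthy;
- rank 4 to the agent whose partner has failed, if there is one.

Then (6) holds with $D=4$, and Theorem 4 applies.

**Example 2 (number of informed agents).** Let the follower graph be undirected, $(2f+1)$-regular and $(2f+1)$-connected, with $f\ge1$. Let $S$ be the set of informed agents. By the fan form of Menger's theorem and Proposition 1, any $S$ of size $2f+1$ suffices under compensator communication.

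Under output communication, Theorem 1 requires a ranking for $F=\emptyset$. Each uninformed agent then has at least $f+1$ edges to followers of lower rank, and no edge is counted twice. Thus $(f+1)(N-|S|)\le(2f+1)N/2$, that is,
$$
|S|\ge\frac{N}{2f+2}.
$$
For a circular ladder and one failure, three informed agents suffice with compensator communication. Every law (3) needs at least $N/4$.

## V. Conclusion

We have determined how far the output consensus result of Li and Wang extends to networks with failed agents. For continuous time-invariant controllers of finite order that give boundedness and exact asymptotic tracking from every initial state, arbitrary failures can be tolerated precisely on the certified propagation graphs. A modified coupling signal and gain reach this limit, and additional controller states cannot pass it. The lower bound does not address discontinuous or time-varying laws, prescribed controller initial states, or approximate tracking.
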